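# Long steps accelerate SVRG without momentum on smooth convex finite sums

Claude

*Autonomous unpublished manuscript*

## Abstract

The known guarantees for plain SVRG on a sum of $n$ general smooth convex functions grow linearly with the condition number $\kappa$. This includes the arbitrary sampling theorem for Free-SVRG of Sebbouh et al. We show that a step size schedule fixed in advance removes this linear dependence. Our method only performs ordinary SVRG updates, with past iterates as reference points. It uses no momentum and never averages or resets the iterate. When the average of the functions is strongly convex, it reaches expected accuracy $\epsilon$ with
$$O\big((n+n^{1-\theta}\kappa^{\theta})\,\log\log(4n)\,\log(1/\epsilon)\big),\qquad \theta=\log_{1+\sqrt2}2\approx0.7864,$$
gradient evaluations. The exponent is that of the silver step sizes for deterministic gradient descent. The analysis covers any loop length and any independent sampling with finite variance. It also gives an accelerated last-iterate rate without strong convexity.

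## 1 Introduction

We study the finite-sum problem
$$x^*\in\arg\min_{x\in\mathbb R^d} f(x),\qquad f(x):=\frac1n\sum_{i=1}^nf_i(x),\tag{1}$$
where every $f_i$ is convex and $L_{\max}$-smooth, and $f$ is $L$-smooth and $\mu$-strongly convex. Write $\kappa=L_{\max}/\mu$. The SVRG method [10] stores the full gradient at a reference point $w$ and repeats the update
$$x\leftarrow x-\alpha\big(\nabla f_v(x)-\nabla f_v(w)+\nabla f(w)\big),\tag{2}$$
where $f_v$ is a random unbiased estimate of $f$, such as a mini-batch average.

Sebbouh, Gazagnadou, Jelassi, Bach and Gower [15] analysed Free-SVRG, a special case of $k$-SVRG [14], in which (2) is the only operation ever applied to the iterate. Their theorem leaves the loop length and the sampling free, and gives a complexity of $O((n+\kappa)\log(1/\epsilon))$. The step size is constant, and under this restriction the dependence on $\kappa$ cannot be improved. Indeed, if every $f_i$ equals $(\mu x_1^2+Lx_2^2)/2$, then (2) is gradient descent, which needs $\alpha<2/L$ and hence $\Omega(\kappa\log(1/\epsilon))$ steps.

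We let the step size vary, and prove that the update (2) then achieves a complexity that is sublinear in $\kappa$ on the same class of functions.

## 2 Background and Contributions

**A smaller power of the condition number.** Consider mini-batches of size $b$ and loops of length $m$. Put $\rho(b)=\frac{n-b}{b(n-1)}L_{\max}$ and $\kappa_b=(L+\rho(b))/\mu$. Up to absolute constants, the complexity in [15, Corollary 4.1] is
$$(n+2bm)\max\Big\{1,\frac{\kappa_b}{m}\Big\}\log\frac1\epsilon .\tag{3}$$
For every $m$ and $b$ we obtain
$$(n+2bm)\max\Big\{1,\Big(\frac{\kappa_b}{m}\Big)^{\theta}\Big\}\log\log(4m)\,\log\frac1\epsilon .\tag{4}$$
This is of smaller order as soon as $(\kappa_b/m)^{1-\theta}\gg\log\log(4m)$.

Other analyses of (2) remove the outer loop [9, 11], gain a logarithm when $n\gg\kappa$ [7], or enlarge the step size by a constant factor [12]. To our knowledge, (4) is the first bound for this update on general smooth convex components that is sublinear in the condition number.

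**Long steps in the presence of noise.** Altschuler and Parrilo [3] proved that gradient descent with the silver step sizes needs $O((L/\mu)^\theta\log(1/\epsilon))$ iterations. On (1) this costs $n(L/\mu)^\theta\log(1/\epsilon)$ evaluations. When $L$ and $L_{\max}$ are comparable and $\kappa\ge n$, our bound with $b=1$ and $m=n$ is smaller by a factor of order $n^\theta/\log\log(4n)$. Stochastic gradients have been combined with long steps for quadratics [1] and for schedules of length two [4].

We build on the concatenation technique of Zhang and Jiang [19] and of Grimmer, Shu and Wang [6], which joins two schedules by one long step. The form of our Lyapunov function also comes from these works. Their argument compares iterates with a later iterate, which in our setting is correlated with the noise. We add three ingredients:

1. a joining inequality that tolerates martingale noise (Lemma B.2);
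2. a cycle of $O(\log\log(4m))$ SVRG loops that satisfies the inequality needed for joining, with a surplus proportional to its own noise (Lemma B.5);
3. an allocation of this surplus that preserves the exponent $\theta$ exactly (Lemma B.6).

**Scope.** Momentum methods such as Katyusha [2] reach $O((n+\sqrt{n\kappa})\log(1/\epsilon))$, which is smaller than our bound. Our result concerns the update (2) alone. Since (2) is gradient descent when the $f_i$ coincide, a deterministic schedule with a smaller power of $\kappa$ would also improve on [3]. We sample the reference point among past iterates, as in Option II of [10], whereas [15] averages them. Our numerical constants are large, and we make no claim about practical speed.

## 3 Assumptions and Sampling

**Assumption 3.1.** Each $f_i$ is convex and $L_i$-smooth, and $L_{\max}=\max_iL_i$. The function $f$ is $L$-smooth with $L>0$, has a minimizer $x^*$, and is $\mu$-strongly convex for some $\mu\ge0$.

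We write $D(u,x)=f(u)-f(x)-\langle\nabla f(x),u-x\rangle$.

**Definition 3.1** (Sampling vector, following [5, 15]). A sampling vector is a random $v\sim\mathcal D$ in $\mathbb R^n$ with finite second moments and $\mathbb E v_i=1$ for all $i$. It defines $f_v=\frac1n\sum_iv_if_i$. In *$b$-nice sampling*, $v$ is $n/b$ times the indicator vector of a uniformly random subset of size $b$.

The variance of the gradient estimate in (2) is
$$V(x,w):=\mathbb E_{\mathcal D}\|\nabla f_v(x)-\nabla f_v(w)-\nabla f(x)+\nabla f(w)\|^2 .$$

**Lemma 3.1** (Expected residual). Under Assumption 3.1, every sampling vector has a constant $\rho\ge0$ such that
$$V(x,y)\le2\rho\,D(y,x)\qquad\text{for all }x,y.\tag{5}$$
One can take $\rho=\lambda_{\max}(\operatorname{Cov}v)L_{\max}/n$, which equals $\rho(b)$ for $b$-nice sampling. If a single index is drawn with probability proportional to $L_i>0$, one can take $\rho=\frac1n\sum_iL_i$.

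In [15] this inequality is only needed when one of the two points is $x^*$. For $b$-nice sampling the constant is the same.

## 4 Silver-SVRG: freeing up the step size

Fix a loop length $m\ge1$ and set
$$\ell=\big\lceil\log_{5/4}\big(4\log_2(2m)\big)\big\rceil,\qquad e_j=(5/4)^{|j|}\quad(-\ell\le j\le\ell).$$
The basic unit of the method is a *cycle* of $2\ell+1$ loops, over which the step size rises and then falls. A doubly exponential warm-up is also used, for a momentum method, in [17]. All procedures below modify one current iterate $x$, and all random draws are independent.

> **Algorithm 1** $\mathrm{Cycle}(\gamma)$
>
> Set $w\leftarrow x$. For $j=-\ell,\dots,\ell$:
>
> 1. Compute $\nabla f(w)$ and set $\gamma_j=\gamma\,2^{-e_j}$.
> 2. Repeat $m$ times: sample $v\sim\mathcal D$ and set $x\leftarrow x-\gamma_j(\nabla f_v(x)-\nabla f_v(w)+\nabla f(w))$.
> 3. Let $w$ be the starting point of one of these $m$ steps, chosen uniformly at random.

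The index in line 3 can be drawn in advance, so only $O(1)$ vectors are stored. Given a base step size $\alpha>0$, define
$$\sigma=1+\sqrt2,\qquad \delta_k=\tfrac14\big(\tfrac34\big)^k,\qquad r_k=\sigma-\delta_k>2,$$
$$A_0=\alpha m\sum_{j=-\ell}^{\ell}2^{-e_j},\qquad A_{k+1}=r_kA_k .$$
Cycles are assembled recursively into *stages*. The parameter $M\ge1$ controls how strongly a stage suppresses its noise.

> **Algorithm 2** Silver-SVRG
>
> **Parameters:** loop length $m$, base step size $\alpha$, depth $k$, distribution $\mathcal D$.
>
> $\mathrm{Stage}(0,M)$: let $q$ be the least power of two with $q\ge M$, and run $\mathrm{Cycle}(\alpha/q)$ $q$ times.
>
> $\mathrm{Stage}(i+1,M)$:
>
> 1. Run $\mathrm{Stage}(i,M)$.
> 2. Take the long step $x\leftarrow x-(r_i-2)A_i\nabla f(x)$.
> 3. Run $\mathrm{Stage}\big(i,\frac M4+\frac1{2\delta_i}\big)$.
>
> **Main loop:** start from $x=z_0$. For $s=1,2,\dots$, run $\mathrm{Stage}(k,1)$ and call the resulting iterate $z_s$.

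A long step is the update (2) with $w=x$. Thus every step has the form (2), with a positive deterministic step size. By induction, the step sizes of $\mathrm{Stage}(k,M)$ sum to $A_k$ for every $M$.

### 4.1 Convergence analysis

The cost of a stage grows like $2^k$, while the sum of its step sizes grows like $\sigma^k$.

**Lemma 4.1.** $\mathrm{Stage}(k,1)$ contains at most $12\cdot2^k$ cycles and fewer than $2^k$ long steps. Moreover, $A_k\ge\frac12\alpha m\sigma^k$.

Our main theorem shows that the progress of a stage is governed by $A_k$, with no error term from the noise.

**Theorem 4.1.** Let Assumption 3.1 hold, let $\rho$ satisfy (5), and let $m\ge1$ and $k\ge0$ be arbitrary. Consider Algorithm 2 and the Lyapunov function
$$\phi_s:=\|z_s-x^*\|^2+2A_k\big(f(z_s)-f(x^*)\big)+A_k^2\|\nabla f(z_s)\|^2 .$$
If $\alpha\le1/(2L+2000\rho)$, then for all $s\ge1$,
$$\mathbb E\phi_s\le\mathbb E\|z_{s-1}-x^*\|^2 .\tag{6}$$
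Consequently,
$$\mathbb E\phi_s\le\beta^s\phi_0,\qquad \mathbb E\|z_s-x^*\|^2\le\beta^s\|z_0-x^*\|^2,\qquad\text{where }\ \beta=\frac1{1+\mu A_k+\mu^2A_k^2}.\tag{7}$$

All proofs are in the appendices.

### 4.2 Total complexity for $b$-nice sampling

By total complexity we mean the number of evaluations of individual gradients $\nabla f_i$. For the rest of the main text we use $b$-nice sampling with $\alpha=1/(2L+2000\rho(b))$, and we take $\epsilon\in(0,1/2]$.

**Corollary 4.1.** Let $\mu>0$, and let $k^*$ be the least integer $k\ge0$ with $\sigma^k\ge2/(\alpha\mu m)$. Algorithm 2 with depth $k^*$ achieves $\mathbb E\|z_s-x^*\|^2\le\epsilon\|z_0-x^*\|^2$ with total complexity at most
$$(48\ell+26)\,C_m(b)\,\Big\lceil\log_3\frac1\epsilon\Big\rceil,\qquad C_m(b):=(n+2bm)\max\Big\{1,\Big(\frac2{\alpha\mu m}\Big)^\theta\Big\}.\tag{8}$$

This proves (4). For $b=n$ and $m=1$ it gives $O(n(L/\mu)^\theta\log(1/\epsilon))$, the rate of [3]. For $b=1$ and $m=n$ it gives the bound in the abstract.

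Strong convexity is not needed for (6), which yields the following result.

**Corollary 4.2.** Let $\mu\ge0$ and $R\ge\|z_0-x^*\|$. Take the least depth $k\ge0$ with $\sigma^k\ge R^2/(\alpha m\epsilon)$. Then $\mathbb Ef(z_1)-f(x^*)\le\epsilon$, and the total complexity is at most
$$(48\ell+26)(n+2bm)\max\Big\{1,\Big(\frac{R^2}{\alpha m\epsilon}\Big)^\theta\Big\}.$$

## 5 Mixing depths: a schedule that does not use $\mu$

Free-SVRG uses $\mu$ in its averaging weights, and Corollary 4.1 uses it to choose the depth. By (6), a stage of the wrong depth never increases the mean squared distance to $x^*$. We can therefore share the work among all depths, as in the universal restart strategy of [13].

In round $i=0,1,2,\dots$, for each $k=0,\dots,i$, run $\mathrm{Stage}(k,1)$ a total of $2^{i-k}$ times. Each stage continues from the current iterate.

**Corollary 5.1.** Let $\mu>0$ and $i^*=k^*+\lceil\log_2\lceil\log_3(1/\epsilon)\rceil\rceil$. At the end of round $i^*$, the iterate satisfies $\mathbb E\|x-x^*\|^2\le\epsilon\|z_0-x^*\|^2$. The total complexity up to that point is at most $4(i^*+1)$ times the bound (8).

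A single schedule, independent of $\mu$ and $\epsilon$, therefore achieves (4) up to a logarithmic factor.

## 6 Parameter settings: loop and mini-batch sizes

We optimize the factor $C_m(b)$ in (8), leaving aside the slowly varying $\ell$.

**Proposition 6.1.** Let $\mu>0$. Over real $m>0$, the function $C_m(b)$ is minimized at
$$m^*(b)=\min\Big\{\frac{\theta}{2(1-\theta)}\,\frac nb,\ \frac2{\alpha\mu}\Big\}.$$
For $m=\lceil n/b\rceil$,
$$C_m(b)=O\Big(n+n^{1-\theta}\Big(\frac{L_{\max}+bL}{\mu}\Big)^\theta\Big).$$

On ill-conditioned problems $m^*(b)\approx1.84\,n/b$, which does not depend on $\mu$. In contrast, the minimizer of (3) is $\kappa_b$. The second bound has the same order for all $b\le L_{\max}/L$.

## A General properties

We use the standard cocoercivity inequalities for a convex $L$-smooth function:
$$\|\nabla f(x)-\nabla f(y)\|^2\le2L\,D(y,x),\qquad \|\nabla f(x)-\nabla f(y)\|^2\le L\langle\nabla f(x)-\nabla f(y),x-y\rangle.\tag{9}$$

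**Proof of Lemma 3.1.** Let $a_i=\nabla f_i(x)-\nabla f_i(y)$, and let $D_i$ be the Bregman divergence of $f_i$. Applying (9) to $f_i$ gives $\|a_i\|^2\le2L_iD_i(y,x)$, and $\sum_iD_i=nD$. Hence
$$V(x,y)=\frac1{n^2}\sum_{i,j}(\operatorname{Cov}v)_{ij}\langle a_i,a_j\rangle\le\frac{\lambda_{\max}(\operatorname{Cov}v)}{n^2}\sum_i\|a_i\|^2\le\frac{2\lambda_{\max}(\operatorname{Cov}v)L_{\max}}nD(y,x).$$
For $b$-nice sampling, $\operatorname{Cov}v=\frac{n-b}{b(n-1)}(nI-\mathbf 1\mathbf 1^\top)$, which gives $\rho(b)$. We read this as $0$ if $n=1$. If index $i$ is drawn with probability $p_i=L_i/\sum_jL_j$ and given weight $1/p_i$, then
$$V(x,y)\le\sum_i\frac{\|a_i\|^2}{n^2p_i}\le\frac2n\Big(\sum_jL_j\Big)D(y,x).\qquad\square$$

Let $H(x)$ be the map $v\mapsto\nabla f_v(x)-\nabla f(x)$, viewed in the Hilbert space $L^2(\mathcal D;\mathbb R^d)$. Then $V(x,y)=\|H(x)-H(y)\|^2$. In particular, $V$ is symmetric and $V(x,y)\le2V(x,u)+2V(y,u)$. So (5) implies, for all $x,y,u$,
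$$V(x,y)\le4\rho\big(D(u,x)+D(u,y)\big),\qquad V(x,y)\le\rho\langle\nabla f(x)-\nabla f(y),x-y\rangle.\tag{10}$$

## B Proofs of the main results

### B.1 Segments of the trajectory

Number all steps consecutively and write them as
$$x_{t+1}=x_t-\alpha_t\nabla f(x_t)-\xi_t,\qquad \nu_t:=\mathbb E\|\xi_t\|^2 .$$
The $\alpha_t$ are deterministic, and $\xi_t$ has mean zero given everything drawn before the sampling vector of step $t$. For a long step, $\xi_t=0$. For a step with reference point $w$, we have $\nu_t=\alpha_t^2\,\mathbb EV(x_t,w)$. All iterates are square integrable, because the gradients are Lipschitz and $v$ has finite second moments.

A *segment* $I$ is a finite set of consecutive steps. Let $x$ be its initial point and $z$ its final point. Define
$$A_I=\sum_{t\in I}\alpha_t,\qquad \xi_I=\sum_{t\in I}\xi_t,\qquad N_I=\sum_{t\in I}\nu_t=\mathbb E\|\xi_I\|^2,$$
$$\Psi_I=\mathbb E\Big[\sum_{t\in I}\Big(\alpha_t\big(f(x_t)-f(z)\big)-\tfrac12\|x_{t+1}-x_t\|^2\Big)-\tfrac12A_I^2\|\nabla f(z)\|^2\Big],$$
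$$J_I=\mathbb E\Big[\inf_{u\in\mathbb R^d}\sum_{t\in I}\alpha_tD(u,x_t)\Big]\ge0,\qquad \Phi_I=\Psi_I+J_I .$$

**Lemma B.1.** For every square-integrable random vector $u$, which may depend on the whole trajectory,
$$\mathbb E\Big[\tfrac12\|x-u\|^2-\tfrac12\|z-u\|^2+\langle\xi_I,u\rangle-A_I\big(f(z)-f(u)\big)-\tfrac12A_I^2\|\nabla f(z)\|^2\Big]\ge\Phi_I.\tag{11}$$
If $u$ is determined before the segment starts, then $\mathbb E\langle\xi_I,u\rangle=0$.

*Proof.* Expanding the square gives
$$\tfrac12\|x_t-u\|^2-\tfrac12\|x_{t+1}-u\|^2=\alpha_t\big(f(x_t)-f(u)+D(u,x_t)\big)+\langle\xi_t,x_t-u\rangle-\tfrac12\|x_{t+1}-x_t\|^2 .$$
Sum over $t\in I$ and use $\mathbb E\langle\xi_t,x_t\rangle=0$. The left side of (11) equals $\Psi_I+\mathbb E\sum_{t\in I}\alpha_tD(u,x_t)$, which is at least $\Phi_I$. The last claim is the martingale property. $\square$

We will show that every stage satisfies $\Phi_I\ge MN_I$.

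### B.2 Joining two segments

The next lemma extends the deterministic concatenation of [6, 19], which corresponds to $N_I=0$ and the limiting case $\eta=0$.

**Lemma B.2.** Let $I$ consist of a segment $I_1$, then an exact gradient step of size $h\ge0$, then a segment $I_2$ with final point $z$. If $h=0$, the middle step is absent. Write $a_1=A_{I_1}$, $a_2=A_{I_2}$ and $A=a_1+h+a_2$, and suppose that
$$\eta:=\frac{a_1}A-\frac h{a_2}>0 .$$
Then, with $\Gamma=N_{I_2}/(2\eta)$,
$$\Psi_I\ge\Psi_{I_1}+\Psi_{I_2}+\Big(\frac{A^2}{a_2^2}-1\Big)(\Phi_{I_2}-\Gamma),\tag{12}$$
$$\Phi_I\ge\Phi_{I_1}+\Phi_{I_2}+\Big(\frac{A^2}{a_2^2}-1\Big)(\Phi_{I_2}-\Gamma).\tag{13}$$
If $\mathbb E\langle\xi_{I_2},z\rangle\le N_{I_2}$, both inequalities also hold with $\Gamma=N_{I_2}$.

*Proof.* Note that $\eta<1$. Let $y$ be the final point of $I_1$ and let $g=\nabla f(y)$. The segment $I_2$ starts at $y-hg$. Set $d=y-hg-z$ and $\xi=\xi_{I_2}$, and define
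$$\Delta=\mathbb E[f(y)-f(z)],\quad G_y=\mathbb E\|g\|^2,\quad G_z=\mathbb E\|\nabla f(z)\|^2,\quad Q=\Phi_{I_2}+\tfrac12a_2^2G_z .$$
The definition of $\Psi$ gives the identity
$$\Psi_I-\Psi_{I_1}-\Psi_{I_2}=(a_1+h)\Delta+\tfrac12(a_1^2-h^2)G_y-\tfrac12(A^2-a_2^2)G_z.\tag{14}$$
Since $y$ is determined before $I_2$ starts,
$$-\mathbb E\langle\xi,z\rangle=\mathbb E\langle\xi,d\rangle=\mathbb E\langle\xi,d-a_2g\rangle.\tag{15}$$
Apply (11) to $I_2$ with $u=y$ and with $u=z$, and use convexity of $f$ at $y$. This gives, respectively,
$$a_2\Delta\ge Q+\tfrac12\mathbb E\|d\|^2+h\,\mathbb E\langle g,d\rangle,\tag{16}$$
$$\tfrac12\mathbb E\|d\|^2\ge Q+\mathbb E\langle\xi,d\rangle,\tag{17}$$
$$\mathbb E\langle g,d\rangle\ge\Delta-hG_y.\tag{18}$$

Split $\frac12\mathbb E\|d\|^2$ with weights $1-\eta$ and $\eta$. Bound the first part by (17), and expand the second around $a_2g$:
$$\tfrac12\mathbb E\|d\|^2\ge(1-\eta)Q+\eta a_2\mathbb E\langle g,d\rangle-\tfrac\eta2a_2^2G_y+\Big[(1-\eta)\mathbb E\langle\xi,d\rangle+\tfrac\eta2\mathbb E\|d-a_2g\|^2\Big].$$
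By (15) and Young's inequality, the bracket is at least $-N_{I_2}/(2\eta)$. Under the additional hypothesis, (15) shows that it is also at least $-N_{I_2}$. In either case it is at least $-\Gamma$. Substituting into (16) and using (18), we get
$$\big((1-\eta)a_2-h\big)\Delta+\big(h^2+\eta a_2h+\tfrac\eta2a_2^2\big)G_y\ge(2-\eta)Q-\Gamma\ge(2-\eta)(Q-\Gamma).$$

Put $K=a_2(a_2+h)/A>0$. From $h+\eta a_2=a_1a_2/A$ we obtain
$$(1-\eta)a_2-h=K,\qquad h^2+\eta a_2h+\tfrac\eta2a_2^2=\tfrac12K(a_1-h),\qquad 2-\eta=\frac{K(A+a_2)}{a_2^2}.$$
Multiply the last inequality by $(a_1+h)/K=(A-a_2)/K$. The result is
$$(a_1+h)\Delta+\tfrac12(a_1^2-h^2)G_y\ge\Big(\frac{A^2}{a_2^2}-1\Big)(Q-\Gamma).$$
Together with (14), this proves (12). Since $D\ge0$, we have $J_I\ge J_{I_1}+J_{I_2}$, and (13) follows. $\square$

### B.3 Analysis of one cycle

Throughout this subsection we consider one run of $\mathrm{Cycle}(\gamma)$ from a square-integrable starting point, and assume
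$$\gamma\le\frac1{2L},\qquad M\ge1,\qquad 2000\,\rho\gamma M\le1.\tag{19}$$
Number its steps $0,\dots,T-1$, and let $E_j$ be the set of steps in loop $j$. Put $P_{-\ell}=\{0\}$ and $P_j=E_{j-1}$ for $j>-\ell$. The reference point of loop $j$ is $x_i$, where $i$ is uniform in $P_j$ and independent of the iterates indexed by $P_j$.

Define
$$\lambda_j=\frac{m\gamma_j^2}{\sum_{i\in P_j}\alpha_i}.$$
Since $e_\ell\ge4\log_2(2m)$, we have $\lambda_{-\ell}=m\gamma_{-\ell}\le\gamma$. For $-\ell<j\le0$, we have $\lambda_j=\gamma_j^2/\gamma_{j-1}=\gamma2^{-3e_j/4}$. For $j\ge1$, we have $\lambda_j\le\gamma_j$. Hence $\lambda_j\le\gamma$ for every $j$.

We first bound the correlation between the noise and the final point. The proof resamples one draw, as in stability analyses of SGD [8].

**Lemma B.3.** For every $0\le t<T$, we have $\mathbb E\langle\xi_t,x_T\rangle\le\nu_t$.

*Proof.* Construct a second run, marked by primes, by replacing the sampling vector of step $t$ with an independent copy. All other draws are shared, including the indices of the reference points. Let
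$$c_i=\mathbb E\langle\nabla f(x_i)-\nabla f(x_i'),x_i-x_i'\rangle\ge0 .$$
Then $c_i=0$ for $i\le t$, and $\mathbb E\|x_{t+1}-x'_{t+1}\|^2=\mathbb E\|\xi_t-\xi_t'\|^2=2\nu_t$.

Consider a step $i>t$ in loop $j$, with reference points $w$ and $w'$. The difference $\xi_i-\xi_i'$ has conditional mean zero. By (10),
$$\mathbb E\|\xi_i-\xi_i'\|^2\le2\gamma_j^2\,\mathbb E\big[V(x_i,x_i')+V(w,w')\big]\le2\rho\gamma_j^2\Big(c_i+\frac1{|P_j|}\sum_{p\in P_j}c_p\Big).$$
Using (9) for the mean part of the update, we obtain
$$\mathbb E\|x_{i+1}-x_{i+1}'\|^2\le\mathbb E\|x_i-x_i'\|^2-(2-\gamma L-2\gamma\rho)\alpha_ic_i+\frac{2\rho\lambda_j}m\sum_{p\in P_j}\alpha_pc_p .$$
Sum over $i>t$. Each loop has $m$ steps, each index $p\ge1$ lies in at most one $P_j$, and $c_p=0$ for $p\le t$. Therefore
$$\mathbb E\|x_T-x_T'\|^2\le2\nu_t-(2-\gamma L-4\gamma\rho)\sum_{t<i<T}\alpha_ic_i\le2\nu_t .$$

The point $x_T'$ does not depend on the original sampling vector of step $t$, so $\mathbb E\langle\xi_t,x_T'\rangle=0$. By the symmetry of the two runs and Cauchy–Schwarz,
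$$\mathbb E\langle\xi_t,x_T\rangle=\tfrac12\mathbb E\langle\xi_t-\xi_t',x_T-x_T'\rangle\le\nu_t.\qquad\square$$

We now work with suffixes of the cycle, as is common in last-iterate analyses [16]. Write $\Psi_s,J_s,\Phi_s,N_s$ for the quantities attached to the segment $\{s,\dots,T-1\}$. Set
$$\tau_s=\sum_{t=s}^{T-1}\alpha_t,\qquad \omega_0=\tau_0^{-2},\qquad \omega_s=\tau_s^{-2}-\tau_{s-1}^{-2}>0\quad(1\le s<T),$$
$$W=\sum_{t=0}^{T-1}\frac{\nu_t}{\tau_t^2}=\sum_{s=0}^{T-1}\omega_sN_s .$$
The step sizes of the cycle are designed to give the following estimate.

**Lemma B.4.** $W\le960\,\rho\gamma\sum_{s=0}^{T-1}\omega_sJ_s$.

*Proof.* **Step 1: the reference point.** Let $t\in E_j$, let $w$ be the reference point of loop $j$, and let $\bar H=\frac1{|P_j|}\sum_{p\in P_j}H(x_p)$. The index of $w$ is uniform and independent of the iterates indexed by $P_j$, so
$$\mathbb E\|H(w)-\bar H\|^2=\frac1{|P_j|}\sum_{p\in P_j}\mathbb E\|H(x_p)-\bar H\|^2 .$$
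By the bias–variance identity,
$$\mathbb EV(x_t,w)\le2\mathbb E\|H(x_t)-\bar H\|^2+2\mathbb E\|H(w)-\bar H\|^2=\frac2{|P_j|}\sum_{p\in P_j}\mathbb EV(x_t,x_p).$$
Thus $\sum_{t\in E_j}\nu_t\le2\,\mathbb EU_j$, where
$$U_j:=\frac{\gamma_j^2}{|P_j|}\sum_{t\in E_j}\sum_{p\in P_j}V(x_t,x_p).$$
By (10), on every trajectory and for every $u$,
$$U_j\le4\rho\Big(\gamma_j\sum_{t\in E_j}\alpha_tD(u,x_t)+\lambda_j\sum_{p\in P_j}\alpha_pD(u,x_p)\Big).\tag{20}$$

**Step 2: the step sizes.** Let $s_j=\min P_j$ and $R_j=\tau_{s_j}/\min_{t\in E_j}\tau_t$. We claim that
$$R_j^2\max\{\gamma_j,\lambda_j\}\le40\gamma.\tag{21}$$
If $j\le0$, then $R_j\le\tau_0/(m\sum_{i=1}^{\ell}\gamma_i)\le2+\gamma_0/\gamma_1<4$, and (21) follows.

If $j\ge1$, then $\lambda_j\le\gamma_j$. Since $\gamma_{i+1}\le2^{-1/4}\gamma_i$ for $i\ge0$, we have
$$\tau_{s_j}\le\frac{m\gamma_{j-1}}{1-2^{-1/4}}\le\sqrt{40}\,m\gamma_{j-1}.$$
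For $1\le j<\ell$, every $t\in E_j$ has $\tau_t\ge m\gamma_{j+1}$, so
$$R_j^2\gamma_j\le40\gamma\,2^{2e_{j+1}-2e_{j-1}-e_j}=40\gamma\,2^{-e_j/10}\le40\gamma .$$
For $j=\ell$ we have $\tau_t\ge\gamma_\ell$, so
$$R_\ell^2\gamma_\ell\le40\gamma\,m^2\,2^{e_\ell-2e_{\ell-1}}=40\gamma\,m^2\,2^{-3e_\ell/5}\le40\gamma .$$
This proves (21).

**Step 3: summation.** Fix $s$. If $s_j\ge s$, then $E_j\cup P_j\subseteq\{s,\dots,T-1\}$. Each index lies in one $E_j$ and in at most two $P_j$. So (20) and (21) give, for every $u$,
$$\sum_{j:\,s_j\ge s}R_j^2U_j\le480\rho\gamma\sum_{t=s}^{T-1}\alpha_tD(u,x_t).$$
Take the infimum over $u$ and then the expectation. The right side becomes $480\rho\gamma J_s$. Since $\tau_{s_j}^{-2}=\sum_{s\le s_j}\omega_s$, we conclude that
$$W\le2\sum_j\frac{R_j^2\,\mathbb EU_j}{\tau_{s_j}^2}=2\sum_s\omega_s\sum_{j:\,s_j\ge s}R_j^2\,\mathbb EU_j\le960\rho\gamma\sum_s\omega_sJ_s.\qquad\square$$

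**Lemma B.5.** Under (19), the whole cycle satisfies $\Phi_0\ge MN_0$.

*Proof.* We begin with a single step, for which the noiseless version of the following estimate is known [18]. Let $g=\nabla f(x_t)$ and $g^+=\nabla f(x_{t+1})$. By (9),
$$f(x_t)-f(x_{t+1})\ge\langle g^+,\alpha_tg+\xi_t\rangle+\frac1{2L}\|g^+-g\|^2 .$$
Using $\mathbb E\langle g,\xi_t\rangle=0$ and $\alpha_t/(2L)\ge\alpha_t^2$, we get
$$\Psi_{\{t\}}\ge\mathbb E\Big[\tfrac12\alpha_t^2\|g^+-g\|^2+\alpha_t\langle g^+-g,\xi_t\rangle-\tfrac12\|\xi_t\|^2\Big]\ge-\nu_t.\tag{22}$$

For $s\le T-2$, apply (12) with $I_1=\{s\}$, $h=0$ and $I_2=\{s+1,\dots,T-1\}$. Lemma B.3 allows the choice $\Gamma=N_{s+1}$. Dividing by $\tau_s^2$ and using (22) gives
$$\frac{\Psi_s}{\tau_s^2}\ge\frac{\Psi_{s+1}}{\tau_{s+1}^2}-\frac{\nu_s}{\tau_s^2}+\omega_{s+1}(J_{s+1}-N_{s+1}).$$
Sum over $s$, and use (22) once more for the last step:
$$\omega_0\Psi_0\ge-W+\sum_{s\ge1}\omega_s(J_s-N_s).$$
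Add $\omega_0(J_0-MN_0)$ to both sides. Since $M\ge1$, Lemma B.4 yields
$$\omega_0(\Phi_0-MN_0)\ge\sum_{s\ge0}\omega_sJ_s-2MW\ge(1-1920\rho\gamma M)\sum_{s\ge0}\omega_sJ_s\ge0.\qquad\square$$

### B.4 Proof of Theorem 4.1

**Lemma B.6.** Let $\alpha\le1/(2L+2000\rho)$. For all $k\ge0$ and $M\ge1$, the segment $I$ formed by a run of $\mathrm{Stage}(k,M)$ from a square-integrable starting point satisfies $\Phi_I\ge MN_I$.

*Proof.* We use induction on $k$.

Let $k=0$. Condition (19) holds with $\gamma=\alpha/q$ and with $q$ in place of $M$. By Lemma B.5, each of the $q$ cycles satisfies $\Phi\ge qN$. Suppose that two adjacent segments have this property and have equal step size sums. Apply (13) with $h=0$, so that $\eta=1/2$ and $\Gamma=N_{I_2}\le\Phi_{I_2}$. Their union then also satisfies $\Phi\ge qN$. As $q$ is a power of two, repeated pairing gives $\Phi_I\ge qN_I\ge MN_I$.

Now consider $\mathrm{Stage}(k+1,M)$, and let $I_1,I_2$ be its two substages. Since $\frac1{2\delta_k}\ge2$, the induction hypothesis applies to both:
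$$\Phi_{I_1}\ge MN_{I_1},\qquad \Phi_{I_2}\ge\Big(\frac M4+\frac1{2\delta_k}\Big)N_{I_2}.$$
In Lemma B.2 we have $a_1=a_2=A_k$, $h=(r_k-2)A_k$ and $A=r_kA_k$. Since $1/r_k\ge1/\sigma=\sigma-2$,
$$\eta=\frac1{r_k}-(r_k-2)\ge\sigma-r_k=\delta_k .$$
Hence $\Gamma\le N_{I_2}/(2\delta_k)$ and $\Phi_{I_2}-\Gamma\ge\frac M4N_{I_2}$. Using $r_k^2-1\ge3$ in (13), we obtain
$$\Phi_I\ge MN_{I_1}+\frac M4N_{I_2}+\frac{3M}4N_{I_2}=MN_I ,$$
because the long step has no noise. $\square$

To prove the theorem, apply Lemma B.1 with $u=x^*$ to the stage leading from $z_{s-1}$ to $z_s$. Here $A_I=A_k$, and $\Phi_I\ge0$ by Lemma B.6. This is (6).

Strong convexity gives $f(z)-f(x^*)\ge\frac\mu2\|z-x^*\|^2$ and $\|\nabla f(z)\|\ge\mu\|z-x^*\|$. Thus $\|z_s-x^*\|^2\le\beta\phi_s$ for all $s\ge0$. Combining this with (6) and iterating proves both bounds in (7). $\square$

### B.5 Proofs of the complexity bounds

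**Proof of Lemma 4.1.** Let $B_k(M)$ be the sum of the parameters $M'$ over all calls $\mathrm{Stage}(0,M')$ made within $\mathrm{Stage}(k,M)$. Then $B_0(M)=M$ and
$$B_{k+1}(M)=B_k(M)+B_k\big(M/4+2(4/3)^k\big).$$
By induction,
$$B_k(M)=(5/4)^kM+6\big(2^k-(5/3)^k\big),$$
so $B_k(1)\le6\cdot2^k$. A call $\mathrm{Stage}(0,M')$ runs fewer than $2M'$ cycles, which gives the bound $12\cdot2^k$. There are $2^k-1$ long steps.

Since $\ell\ge1$, we have $A_0\ge\alpha m(2^{-1}+2\cdot2^{-5/4})\ge\alpha m$. Since $\sum_{i\ge0}\delta_i=1$,
$$A_k=A_0\sigma^k\prod_{i<k}\Big(1-\frac{\delta_i}\sigma\Big)\ge\alpha m\sigma^k\Big(1-\frac1\sigma\Big)\ge\tfrac12\alpha m\sigma^k.\qquad\square$$

**Proof of Corollaries 4.1 and 4.2.** A loop costs $n+2bm$ evaluations and a long step costs $n$. By Lemma 4.1, a stage of depth $k$ costs at most
$$2^k(24\ell+13)(n+2bm).\tag{23}$$
If $k$ is the least nonnegative integer with $\sigma^k\ge X$, then $2^k=(\sigma^k)^\theta\le2\max\{1,X^\theta\}$.

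For Corollary 4.1, take $X=2/(\alpha\mu m)$. Then $\mu A_k\ge1$, so $\beta\le1/3$ and $\lceil\log_3(1/\epsilon)\rceil$ stages suffice. For Corollary 4.2, take $X=R^2/(\alpha m\epsilon)$. Then (6) gives $\mathbb Ef(z_1)-f(x^*)\le R^2/(2A_k)\le\epsilon$. $\square$

**Proof of Corollary 5.1.** Put $S=\lceil\log_3(1/\epsilon)\rceil$. Apply (7) to each stage, conditionally on its starting point. No stage increases $\mathbb E\|x-x^*\|^2$, and each stage of depth $k^*$ divides it by at least $3$. Round $i^*$ contains $2^{i^*-k^*}\ge S$ such stages, which proves the accuracy claim.

By (23), the cost up to the end of that round is at most $(24\ell+13)(n+2bm)$ times
$$\sum_{i\le i^*}(i+1)2^i\le2(i^*+1)2^{i^*}\le4(i^*+1)\,S\,2^{k^*}.$$
The bound on $2^{k^*}$ from the previous proof completes the argument. $\square$

**Proof of Proposition 6.1.** For $m\ge2/(\alpha\mu)$, the function $C_m(b)$ is increasing in $m$. For smaller $m$ it is proportional to $nm^{-\theta}+2bm^{1-\theta}$. This expression decreases up to $m=\theta n/(2(1-\theta)b)$ and increases afterwards, which gives $m^*(b)$.

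For $m=\lceil n/b\rceil$ we have $n+2bm\le5n$. Since $b\rho(b)\le L_{\max}$, we also have $1/(\alpha m)\le(2bL+2000L_{\max})/n$. Substituting these into the definition of $C_m(b)$ proves the second claim. $\square$
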